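\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal X}\newcommand{\M}{\mathcal M}
\newcommand{\Lo}{\mathcal L}\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\re}{Re}
\begin{document}

\title{Guaranteed Time Series Prediction Without Low-Rankness via a
Szeg\H{o}--Kolmogorov Theory for the Convolution Nuclear Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convolution nuclear norm models forecast a multidimensional time series by tensor completion. Their guarantees need the convolution tensor to be low-rank or nearly so, and a persistent random component destroys this property. We determine what the \textit{Temporal Convolution Tensor Nuclear Norm} (TCTNN) model predicts in the full-rank case. For a low-rank signal plus a stationary Gaussian series, we find the limit law of the error for every growing kernel size, including sizes proportional to the record length. The low-rank part contributes no error, without any incoherence condition. The random part is predicted as if its spectral density were $\sqrt f$ instead of $f$, and the kernel size multiplies the mean square error by a universal constant between $1$ and $4/\pi$. The model is therefore suboptimal on every non-white spectrum, but a learned whitening filter and a sublinear kernel give the Wiener--Kolmogorov error at every lead. For general full-rank stationary ergodic series, we prove that prediction is asymptotically exact if and only if $\int\log f=-\infty$ in every spatial mode. Thus exact prediction is governed by Szeg\H{o}'s criterion and does not require low rank.
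\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{emperature} fields, network flows and traffic counts are recorded as sequences of arrays. One way to forecast them is to append the unknown frames to the record and complete the resulting tensor. Liu and Zhang \cite{LZ} did this by minimizing the nuclear norm of a convolution matrix (CNNM). Shu, Li, Jin and Wang \cite{Shu} kept the tensor structure by convolving in time only. Their TCTNN model, with kernel size $k$, predicts $h$ frames exactly if
\begin{equation}\label{old}
h<\frac{k}{2\mu r(r_s+1)},
\end{equation}
where $r$, $r_s$ and $\mu$ are the tubal rank, multi-rank sum and incoherence parameter of the convolution tensor.

Measured series do not satisfy \eqref{old}. An arbitrarily weak autoregressive component makes $r=k$, and then no horizon is allowed. Stability bounds do not repair this. They scale with the norm of the whole perturbation, which grows with the record, and they ignore that a correlated perturbation is itself partly predictable. The behavior without low-rankness, and the role of a learned transform, are the questions raised at the end of \cite{Shu}.

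Linear prediction has a complete answer to the corresponding question. Throughout, $\int$ without a measure denotes the average over $\theta\in[0,2\pi)$. By the Szeg\H{o}--Kolmogorov theorem, the best one-step error for a scalar series with spectral density $f$ is $\exp\int\log f$. We prove that for the convolution nuclear norm, with record length $t\to\infty$ and $k/t\to\kappa$, the first step of a long forecast has error
\begin{equation}\label{headline}
\Gamma(\kappa)\Big(\int\sqrt f\Big)\exp\Big(\int\log\sqrt f\Big),
\qquad 1=\Gamma(0)\le\Gamma(\kappa)\le\Gamma(1)=\frac4\pi .
\end{equation}
The contributions are the following.
\begin{itemize}
\item We obtain the limit law of the TCTNN error for low-rank signals plus stationary Gaussian series. It holds for all $\kappa\in[0,1]$ and any fixed missing pattern in the last frames (Theorem~\ref{main}).
\item We compute the error at every lead and identify the optimal learned filter (Theorem~\ref{risk} and Corollary~\ref{cor}).
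\item Without Gaussianity, mixing or smoothness, we characterize the full-rank stationary ergodic series whose prediction is asymptotically exact (Theorem~\ref{exact}).
\end{itemize}

Section~II discusses earlier work. Section~III gives the completion theory, Section~IV applies it to prediction, and Section~V concludes. The proofs follow in the supplementary material.

\section{Related Works}
\subsection{Deterministic completion theory}
Exact completion from nonrandom samples is treated in \cite{LLYW} for matrices and in \cite{Shu} for tensors. Zhou et al.\ \cite{Zhou} recently proved identifiability and stability under bounded perturbations for a reflective convolution. Outside the low-rank setting, Xiang et al.\ \cite{Xiang} give rates for nuclear norm completion of smooth nonlinear structure. Burstein et al.\ \cite{Bur} bound the error of Fourier $\ell_1$ imputation for generic missing sets. These are sufficient conditions and error bounds, whereas we seek the error itself.

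\subsection{Time series prediction via matrix/tensor completion}
Gillard and Usevich \cite{GU} analyze Hankel nuclear norm forecasts of finite-rank series. The closest works to ours are \cite{LZ,Shu}. For scalar series their models coincide, and for $k=t$ they reduce to Fourier $\ell_1$ minimization, so our results cover these cases too. Liu \cite{Liu} learns a transform that makes the data convolutionally low-rank, and Li et al.\ \cite{Li} learn convolution eigenvectors in advance. Zhu et al.\ \cite{Zhu} note that the learned model provides no measure of uncertainty, and construct intervals by quantile regression. We know of no earlier limit law for these forecasts on full-rank data.

\subsection{Prediction theory and convex asymptotics}
We use the classical theory of outer functions and linear prediction \cite{GS}. Predicting with a wrong spectrum costs a ratio of arithmetic and geometric means; see Georgiou \cite{Geo}. That the nuclear norm acts as a quadratic form weighted by an inverse square root is the idea behind reweighted least squares \cite{MF}. We pass from objectives to minimizers by the convexity method of Hjort and Pollard \cite{HP}. The number $\pi/4$ is the known Gaussian efficiency of the planar spatial median \cite{Brown}. The main difficulty here is the regime $k\asymp t$, where the sample covariance does not concentrate and the objective is neither smooth nor, for $k<t$, a sum over frequencies.

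\section{Deterministic Tensor Completion Without Low-Rankness}
\subsection{Convolution Framework}
A series $\X=(\X_1,\dots,\X_t)$ has real frames of fixed size $n_1\times\dots\times n_p$, and $n=n_1\cdots n_p$. The unitary DFT of each frame produces $n$ complex scalar series $x^\nu$, called the \textit{modes}. Let $T_k(x)$ be the $t\times k$ matrix with entries $x_{s-m}$, where $s\in\Z_t$ and $0\le m<k\le t$. The temporal convolution tensor $\T_k(\X)$ of \cite{Shu} has tensor nuclear norm and tubal rank
\[
\|\T_k(\X)\|_\circledast=n^{-1/2}\sum_\nu\|T_k(x^\nu)\|_*,\qquad
\operatorname{rank}_t\T_k(\X)=\max_\nu\operatorname{rank}T_k(x^\nu).
\]
We write $\theta_j=2\pi j/t$, $\hat x_j=t^{-1/2}\sum_sx_se^{-is\theta_j}$ and $\sgn z=z/|z|$.

\begin{definition}[Filter]
A filter is a family $\alpha$ of positive functions on the circle with $\alpha_{-\nu}(-\theta)=\alpha_\nu(\theta)$. The series $\alpha\X$ has Fourier coefficients $\alpha_\nu(\theta_j)\hat x^\nu_j$.
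\end{definition}

Given a sampling set $\Omega$ and a filter $\alpha^{(t)}$, let $\widetilde\M$ be any measurably chosen solution of
\begin{equation}\label{model}
\min_{\W}\ \|\T_k(\alpha^{(t)}\W)\|_\circledast\quad\text{s.t.}\quad
\mathcal P_\Omega(\W)=\mathcal P_\Omega(\M).
\end{equation}
The TCTNN model is the case $\alpha^{(t)}\equiv1$. Time is read modulo $t$, so the last frames are labeled $\dots,-1,0$ and the first frames $1,2,\dots$. The unobserved entries form a fixed subset of the frames $1-h,\dots,0$, and $\Pi$ is the projection onto them.

\subsection{Data Model and Kernel Noise}
We let $t\to\infty$ under the following conditions.
\begin{itemize}
\item[(A1)] $\M=\Lo+\X$, where $\X$ is a stretch of a centered stationary Gaussian series whose spectral density matrix is $C^2$ and positive definite. We write this matrix in the basis of modes as $F(\theta)$, and put $f_\nu=F_{\nu\nu}$.
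\item[(A2)] $k\to\infty$ and $k/t\to\kappa\in[0,1]$. The series $\Lo$ is deterministic, may depend on $t$, and satisfies $\operatorname{rank}_t\T_k(\Lo)=o(\sqrt k)$.
\item[(A3)] The filters $\alpha^{(t)}$ are deterministic and converge uniformly to a $C^2$ filter $\alpha$.
\end{itemize}
Condition (A1) covers all stable invertible vector ARMA series with nondegenerate Gaussian innovations. The modes may be correlated, and $\X$ is not periodic. Nothing is assumed about the amplitude, conditioning or incoherence of $\Lo$.

Let $\zeta=(\zeta_l)_{l\in\Z}$ be independent circularly symmetric complex Gaussians with $\E|\zeta_l|^2=1$. For $0<\delta<1$, put $[x]_\delta=\min\{\max\{x,\delta\},1/\delta\}$.

\begin{definition}[Kernel constant]
For $0<\kappa\le1$, let $P$ be the orthogonal projection on $\ell_2(\Z)$ with entries $P_{ll'}=\int_0^\kappa e^{-2\pi i(l-l')u}\,du$. For a positive sequence $c$ bounded above and away from zero, put
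\[
q^\kappa(c)=\kappa^{-1}c_0\,\big\langle(P\diag(c)^2P)^{-1/2}Pe_0,\,Pe_0\big\rangle,
\]
with the inverse taken on the range of $P$. Let $Y_\kappa=Y_\kappa(|\zeta|)$ be the $L^2$ limit of $q^\kappa([|\zeta|]_\delta)$ as $\delta\to0$, and let $Y_0=|\zeta_0|$. Define
\[
a_\kappa=\E\,Y_\kappa|\zeta_0|,\qquad\Gamma(\kappa)=\E Y_\kappa^2/a_\kappa^2 .
\]
\end{definition}

\begin{proposition}\label{gamma}
The limit $Y_\kappa$ exists. Moreover $\Gamma(0)=1$, $\Gamma(1)=4/\pi$, and
\[
1<\Gamma(\kappa)\le\min\{1+\kappa,\,4/\pi\}\qquad(0<\kappa\le1).
\]
\end{proposition}

\begin{definition}[Kernel noise]\label{noise}
For each $\theta$, let $(\zeta^\nu_l)_\nu$, $l\in\Z$, be independent circularly symmetric Gaussian vectors with covariance $F_{\nu\nu'}/\sqrt{f_\nu f_{\nu'}}$ evaluated at $\theta$. Put
$\chi^\nu=(Y_\kappa(|\zeta^\nu|)/a_\kappa-|\zeta_0^\nu|)\sgn\zeta^\nu_0$.
The kernel noise $\N$ is the centered real stationary Gaussian series whose modes have cross-spectral densities $\alpha_\nu\alpha_{\nu'}\E\chi^\nu\overline{\chi^{\nu'}}$.
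\end{definition}
In particular, mode $\nu$ of $\N$ has spectral density $(\Gamma(\kappa)-1)\alpha_\nu^2$, and $\N=0$ exactly when $\kappa=0$.

\subsection{Exact Error Law}
Let $Q$ be the convolution operator that acts on mode $\nu$ with symbol
\[
w_\nu=\alpha_\nu/\sqrt{f_\nu}.
\]
Let $\X^\sharp_s=\X_s$ for $s\le0$ and $\X^\sharp_s=\X'_s$ for $s\ge1$, where $\X,\X'$ are independent two-sided copies of the stationary series. This describes the point at which circular convolution joins the end of the record to its beginning.

\begin{theorem}\label{main}
Under (A1)--(A3), the error on the unobserved entries converges in distribution:
\begin{equation}\label{law}
\Pi(\widetilde\M-\M)\ \Longrightarrow\ -(\Pi Q\Pi)^{-1}\Pi\,(Q\X^\sharp+\N).
\end{equation}
Here $\N$ is independent of $\X^\sharp$, and the inverse is taken on the range of $\Pi$.
\end{theorem}

The limit is a centered Gaussian law that does not involve $\Lo$. Its first term is the error of the linear interpolator with precision operator $Q$. For TCTNN this is the interpolator designed for the spectra $\sqrt{f_\nu}$. The second term is noise that the method creates from the bulk of the record. The rank condition cannot be relaxed to $O(\sqrt k)$: for $k=t$, a signal of rank about $c\sqrt k$ can produce a bias of $2c/\sqrt\pi$, as shown after the proof.

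\section{Multidimensional Time Series Prediction}
We now suppose that exactly the last $h$ frames are missing.

\subsection{Prediction Error at Every Lead}
\begin{definition}[Asymptotic prediction error]
For a lead $1\le\tau\le h$, put
\[
R_\tau(h)=\lim_{c\to\infty}\limsup_{t\to\infty}\E\min\{\|\widetilde\M_{t-h+\tau}-\M_{t-h+\tau}\|_F^2,\,c\},
\qquad R_\tau=\lim_{h\to\infty}R_\tau(h).
\]
\end{definition}
Under (A1)--(A3), $R_\tau(h)$ is the second moment of the corresponding frame of \eqref{law}. Letting $h\to\infty$ removes the influence of the beginning of the record. A user can always increase $h$ by appending more unknown frames.

For $0\le g\in L^1$ with $\int\log g>-\infty$, let $b=\sum_{m\ge0}b_me^{-im\theta}$ be the outer function with $|b|^2=g$ and $b_0>0$. If $\int\log g=-\infty$, set $b=0$. Define
\[
S_\tau[g](\theta)=\Big|\sum_{m<\tau}b_me^{-im\theta}\Big|^2,\qquad\text{so that}\quad S_1[g]=\exp\int\log g .
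\]
The Wiener--Kolmogorov error for predicting each mode from its own infinite past is $R^*_\tau=\sum_\nu\int S_\tau[f_\nu]$. Under (A1) with $F$ diagonal, it is the least error of any predictor, even one that knows $\Lo$ and $F$. This includes scalar series, and series whose law is invariant under circular spatial shifts.

\begin{theorem}\label{risk}
Under (A1)--(A3), for every $\tau\ge1$,
\begin{equation}\label{riskformula}
R_\tau=\Gamma(\kappa)\sum_\nu\int S_\tau\big[\sqrt{f_\nu}/\alpha_\nu\big]\,\alpha_\nu\sqrt{f_\nu}.
\end{equation}
For TCTNN and $\tau=1$, this is \eqref{headline} summed over the modes.
\end{theorem}

\subsection{Kernel Size and Learned Filters}
\begin{corollary}\label{cor}
Assume (A1)--(A3), and let $\mathsf v=\E\|\X_0\|_F^2$.
\begin{enumerate}
\item Every filter has $R_\tau\ge\Gamma(\kappa)R_\tau^*$. Equality holds for all $\tau$ if $\alpha_\nu=f_\nu^{-1/2}$. It holds for $\tau=1$ only if each $\alpha_\nu\sqrt{f_\nu}$ is constant.
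\item TCTNN satisfies $R_1\le\Gamma(\kappa)\sqrt{\mathsf vR_1^*}$. It has $R_1=R_1^*$ if and only if $\kappa=0$ and every $f_\nu$ is constant. The ratio $R_1/R_1^*$ can be arbitrarily large.
\item For every filter, $R_\tau\to\Gamma(\kappa)\mathsf v$ as $\tau\to\infty$.
\end{enumerate}
\end{corollary}

With a sublinear kernel, TCTNN thus achieves at least half of the gain $\mathsf v/R_1^*$ when measured in decibels. The choice $k=t/2$ used in \cite{Shu} is strictly worse for long records, although by a factor of at most $4/\pi$.

Part 1 says which filter should be learned. Suppose that $\alpha^{(t)}$ is a uniformly consistent estimate of $(f_\nu^{-1/2})_\nu$ from an independent training record. Conditioning on that record shows that \eqref{model} attains $R^*_\tau$ at every lead when $\kappa=0$. The optimal filter flattens the spectrum of the random part, so it moves that part away from low-rankness.

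\subsection{Exact Prediction Guarantee}
We now drop (A1)--(A3). Let $\M$ be any strictly stationary ergodic series with finite second moments. Define the spectral measures of its modes $x^\nu$ by $\E x^\nu_s\overline{x^\nu_0}=\int e^{is\theta}d\mu_\nu$. Let $f_\nu$ be the density of the absolutely continuous part of $\mu_\nu$. We call $\M$ \textit{full-rank} if every $\mu_\nu$ has infinite support, that is, if no mode is a finite sum of sinusoids. Let $R^{(k)}_\tau$ denote $R_\tau$ for TCTNN with a fixed kernel size $k$.

\begin{theorem}\label{exact}
For every full-rank stationary ergodic series with finite second moments, and every $\tau\ge1$,
\[
\lim_{k\to\infty}R^{(k)}_\tau=\sum_\nu\int S_\tau\big[\sqrt{f_\nu}\big]\sqrt{f_\nu}.
\]
Consequently the following are equivalent: the limit vanishes for $\tau=1$; it vanishes for every $\tau$; and $\int\log f_\nu=-\infty$ for every $\nu$.
\end{theorem}

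The last condition is Szeg\H{o}'s criterion for each mode to be a limit of linear functions of its past. Hence, for a full-rank scalar series, the nuclear norm predicts exactly in the limit whenever the best linear predictor does.

\subsection{Comparison with the Low-Rank Theory}
Condition \eqref{old} holds at finite $t$, but it needs noiseless data, incoherence and $r=O(\sqrt k)$. Theorem~\ref{main} is asymptotic and allows rank $o(\sqrt k)$. It needs no incoherence and gives the exact effect of a full-rank component.

Theorem~\ref{exact} applies to series with no low-rank structure at all. Take a Gaussian series whose spectrum is flat on $99\%$ of the circle and zero elsewhere. Its convolution matrices have full rank, and asymptotically $99\%$ of their singular values are of the same size. Its prediction error nevertheless tends to zero at every lead.

\section{Conclusion and Future Directions}
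On full-rank stationary data, convolution nuclear norm minimization behaves as linear prediction for the square root of the spectrum, together with a noise fixed by the ratio $k/t$. This determines its error, its best filter and the series it predicts exactly.

The results are asymptotic and do not cover very short records. Theorem~\ref{main} assumes Gaussian data, and Theorem~\ref{exact} takes its limits in the order $t$, $h$, $k$. Convergence rates, a non-Gaussian version for $k\asymp t$, and a closed form for $\Gamma(\kappa)$ with $0<\kappa<1$ remain open.

\section*{Supplementary Material: Proofs}
We first show that the gradient of the objective is, up to a small error, a function of nearby Fourier coefficients. That function can be linearized and obeys a central limit theorem. A relative entropy bound transfers the approximation to the true data and to perturbed data, so the Hessian of the nuclear norm is never needed.

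\subsection*{A. The gradient}
Let $V$ be the $t\times k$ isometry with entries $t^{-1/2}e^{-im\theta_j}$. Put $u(\theta)=k^{-1/2}(e^{im\theta})_{0\le m<k}$ and $u_j=u(\theta_j)=\sqrt{t/k}\,V^*e_j$. Taking the DFT of each column turns $T_k(x)$ into $\sqrt t\diag(\hat x)V$. So the objective of \eqref{model} is a positive multiple of
\[
\Phi(\X)=\frac tk\sum_\nu\|\diag(d^\nu)V\|_*,\qquad d_j^\nu=\alpha^{(t)}_\nu(\theta_j)|\hat x^\nu_j| .
\]
For $d\in(0,\infty)^t$, let $D=\diag(d)$ and $A=V^*D^2V$, and let $O=DVA^{-1/2}$ be the polar factor of $DV$. Define
\begin{equation}\label{q}
q_j(d)=\frac tk\frac{\partial\|DV\|_*}{\partial d_j}=\frac tk(OV^*)_{jj}=d_j\,u_j^*A^{-1/2}u_j .
\end{equation}
If no $\hat x_j^\nu$ vanishes, $\Phi$ is differentiable at $\X$, and $\nabla\Phi(\X)$ has Fourier coefficients
\begin{equation}\label{grad}
\alpha^{(t)}_\nu(\theta_j)\,q_j(d^\nu)\sgn\hat x^\nu_j .
\end{equation}
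This array is real because $\Phi$ is invariant under complex conjugation.

\begin{lemma}\label{det}
Let $d,d'\in(0,\infty)^t$ and $\lambda>0$.
\begin{enumerate}
\item[(a)] $0\le q_j(d)\le\sqrt{t/k}$, $\|q(d)\|_2^2\le t$, and $\sum_jq_j(d)d_j=\frac tk\|DV\|_*\ge\sum_jd_j$.
\item[(b)] If $\min d'\ge\lambda$, then $\|q(d)-q(d')\|_2\le2\lambda^{-1}\|d-d'\|_2$.
\item[(c)] If $d,d'\ge\lambda$ differ in at most $r$ coordinates, then
$\sum_j|q_j(d)/d_j-q_j(d')/d'_j|^2\le tr/(k\lambda^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The rows of $V$ have norm $\sqrt{k/t}$. The rows of $O$ have norm at most $1$, and $\|O\|_F^2=k$. With \eqref{q} this gives the first two claims. The last follows from Euler's identity and $\|DV\|_*\ge\tr V^*DV$.

(b) We prove a polar factor bound of the type found in \cite{RCLi}. Since $A'^{1/2}\succeq\lambda I$ and the Hermitian part of $I-O^*O'$ is positive semidefinite,
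\[
\re\langle O'-O,D'V\rangle=\re\tr\big((I-O^*O')A'^{1/2}\big)\ge\tfrac\lambda2\|O-O'\|_F^2 .
\]
Likewise $\re\langle O-O',DV\rangle\ge0$. Adding these and applying Cauchy--Schwarz gives
\[
\|O-O'\|_F\le2\lambda^{-1}\|(D-D')V\|_F=2\lambda^{-1}\sqrt{k/t}\,\|d-d'\|_2 .
\]
By \eqref{q}, $\|q(d)-q(d')\|_2\le\sqrt{t/k}\,\|O-O'\|_F$.

(c) We have $A^{-1/2}=\frac2\pi\int_0^\infty(A+x^2)^{-1}dx$. The resolvents of $A$ and $A'$ differ by a matrix of rank at most $r$ and norm at most $(\lambda^2+x^2)^{-1}$. Hence $\Delta=A^{-1/2}-A'^{-1/2}$ satisfies $\|\Delta\|_F\le\sqrt r/\lambda$. Finally, $\sum_j|u_j^*\Delta u_j|^2\le\sum_j\|\Delta u_j\|^2=\frac tk\|\Delta\|_F^2$.
\end{proof}

\begin{lemma}\label{convex}
Let $\varphi_t$ be random convex functions on a fixed Euclidean space, let $G$ be positive definite, and let $U_t$ be tight random vectors. Suppose that, for each $z$, $\varphi_t$ is differentiable at $z$ with probability tending to one and $\nabla\varphi_t(z)=U_t+Gz+o_P(1)$. Then any minimizer equals $-G^{-1}U_t+o_P(1)$.
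\end{lemma}
\begin{proof}
By convexity, $\varphi_t(z)-\varphi_t(0)$ lies between the left and right Riemann sums of $x\mapsto\langle\nabla\varphi_t(xz),z\rangle$ on $[0,1]$. Let $t\to\infty$ and then refine the partition. This gives $\varphi_t(z)-\varphi_t(0)=\langle U_t,z\rangle+\frac12\langle Gz,z\rangle+o_P(1)$ for each $z$. The Basic Corollary of \cite{HP} states that this expansion implies the conclusion.
\end{proof}

\subsection*{B. Localization in frequency and proof of Proposition \ref{gamma}}
Call a random vector $(\rho_j)_{j\in\Z_t}$ \textit{admissible} if each $\rho_j$ has the law of $|\zeta_0|$ and the groups $\{\rho_j,\rho_{-j}\}$, $0\le j\le t/2$, are independent. A \textit{local function} is a bounded Borel function $y$ of finitely many coordinates of a sequence. We write $y_j=y((\rho_{j+l})_l)$, and $\|\cdot\|_{L^2}$ refers to the law of $|\zeta|$.

\begin{lemma}\label{local}
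The limit $Y_\kappa$ exists and has the following property. Let $k\to\infty$ and $k/t\to\kappa$. Let $\rho$ be admissible, and let $J\subset\Z_t$ be deterministic with $|J|=o(k)$. Let $\sigma$ be positive and continuous on the circle, and let the numbers $\sigma_{t,j}$ satisfy $\max_j|\sigma_{t,j}-\sigma(\theta_j)|\to0$. If $d$ is a positive random vector with $d_j=\sigma_{t,j}\rho_j$ for $j\notin J$, then for every local function $y$,
\[
\frac1t\sum_{j\notin J}\E|q_j(d)-y_j|^2\longrightarrow\|Y_\kappa-y\|_{L^2}^2 .
\]
\end{lemma}
\begin{proof}
Write $\|v\|_{(t)}^2=t^{-1}\sum_{j\notin J}\E|v_j|^2$. A window of fixed radius about $j$ has independent entries for all but $O(1)$ values of $j$. Hence
\begin{equation}\label{windows}
\|(y_j-y'_j)_j\|_{(t)}\to\|y-y'\|_{L^2}\quad\text{for local }y,y'.
\end{equation}

\textit{Clipping.} Put $\lambda=\delta\min\sigma$, $c_j=[\rho_j]_\delta$ and $d''_j=\sigma(\theta_j)c_j$. Let $d'_j=d''_j$ off $J$, and $d'_j=\max\{d_j,\lambda\}$ on $J$. Since $\mathbb P(\rho_j<\delta)\le\delta^2$ and $\E\rho_j^6<\infty$, we have $\E|\rho_j-c_j|^2=O(\delta^4)$. On $J$ we have $|d_j-d_j'|\le\lambda$. Apply Lemma~\ref{det}(b) to $d,d'$ and Lemma~\ref{det}(c) to $d',d''$. This yields
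\begin{equation}\label{clip}
\limsup_t\|q(d)-q(d'')\|_{(t)}\le C\delta,
\end{equation}
where $C$ depends only on $\sigma$. In the next two paragraphs $\delta$ is fixed, and $D,A$ refer to $d''$.

\textit{The case $\kappa>0$.} Extend $c$ periodically. We claim that $q_j(d'')-q^\kappa((c_{j+l})_l)\to0$, uniformly in $j$ and in $c\in[\delta,1/\delta]^{\Z_t}$. By compactness it suffices to treat sequences along which $\theta_j\to\theta$ and $c_{j+l}\to c^\infty_l$ for each $l$.

Embed $\mathbb C^t$ in $\ell_2(\Z)$ by sending the index $j+l$ to $l$, for $-t/2<l\le t/2$. The entries of $P_t=VV^*$ are Riemann sums that converge to those of $P$. Projections converging weakly to a projection converge strongly. Therefore
\[
K_t:=P_tD^2P_t+I-P_t\ \to\ \sigma(\theta)^2P\diag(c^\infty)^2P+I-P\quad\text{strongly}.
\]
All spectra lie in one compact subset of $(0,\infty)$. By polynomial approximation, the inverse square roots converge strongly as well. Since $VA^{-1/2}V^*=P_tK_t^{-1/2}P_t$, formula \eqref{q} gives $q_j(d'')\to q^\kappa(c^\infty)$; the factor $\sigma(\theta)$ cancels.

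The same argument shows that $q^\kappa$ is continuous on the compact product space $[\delta,1/\delta]^\Z$. This proves the claim. It also shows that $Y^\delta:=q^\kappa([\,\cdot\,]_\delta)$ is a uniform limit of local functions.

\textit{The case $\kappa=0$.} Put $m_\delta^2=\E c_j^2$ and $\xi=m_\delta^2\sigma(\theta_j)^2$. The Fej\'er weights $\pi_l=|(Vu_j)_l|^2$ sum to one and satisfy $\pi_l\le(kt)^{-1}\sin^{-2}((\theta_l-\theta_j)/2)$. Hence, uniformly in $j$,
\[
\|(\E A-\xi)u_j\|^2\le m_\delta^4\sum_l\pi_l\big(\sigma(\theta_l)^2-\sigma(\theta_j)^2\big)^2\to0 .
\]
Also $(A-\E A)u_j=\sum_l\sigma(\theta_l)^2(c_l^2-m_\delta^2)(Vu_j)_l\,V^*e_l$. Its terms are centered and independent apart from the pairs $\pm l$. So its second moment is at most $C_\delta\sum_l\pi_l\,k/t\to0$. The function $x^{-1/2}$ is Lipschitz on $[\lambda^2,\infty)$, whence
\[
|u_j^*A^{-1/2}u_j-\xi^{-1/2}|\le C_\delta\|(A-\xi)u_j\| .
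\]
Thus $q_j(d'')-c_j/m_\delta\to0$ in $L^2$, uniformly in $j$. In this case put $Y^\delta=[|\zeta_0|]_\delta/m_\delta$, which tends to $Y_0$ as $\delta\to0$.

\textit{Conclusion.} In both cases, \eqref{windows} and \eqref{clip} show that every limit point of $\|(q_j(d)-y_j)_j\|_{(t)}$ is within $C\delta$ of $\|Y^\delta-y\|_{L^2}$, for every local $y$. Use this for $\delta$ and $\delta'$, and let $y\to Y^{\delta'}$ in $L^2$. It follows that $\|Y^\delta-Y^{\delta'}\|_{L^2}\le C(\delta+\delta')$. So $Y^\delta$ converges, and letting $\delta\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gamma}]
Take $d=\rho$ with independent entries and $J=\emptyset$. Apply Lemma~\ref{local} to $y=0$ and to bounded approximations of $y=\rho_0$. With Lemma~\ref{det}(a), this gives
\[
\E Y_\kappa^2=\lim t^{-1}\E\|q(\rho)\|^2\le1,\qquad
a_\kappa=\lim k^{-1}\E\tr A^{1/2}\ge\E|\zeta_0|=\sqrt\pi/2 .
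\]
Since $\rho_j^2$ has mean and variance $1$, we have $\E\tr A=k$ and $\E\tr A^2=k+k^2/t$. H\"older's inequality $\E\tr A\le(\E\tr A^{1/2})^{2/3}(\E\tr A^2)^{1/3}$ then gives $a_\kappa^2\ge1/(1+\kappa)$. This proves both upper bounds.

By Cauchy--Schwarz, $\Gamma(\kappa)\ge1$, with equality exactly when $Y_\kappa=a_\kappa|\zeta_0|$. This holds for $\kappa=0$. It fails for $\kappa>0$, because Lemma~\ref{det}(a) gives $Y_\kappa\le\kappa^{-1/2}$ in the limit. For $\kappa=1$ we have $P=I$ and $Y_1=1$, so $\Gamma(1)=4/\pi$.
\end{proof}

\subsection*{C. Proof of Theorem \ref{main}}
Write $a=a_\kappa$. The letter $z$ denotes a fixed array supported on the unobserved entries. The operator $Q$ has summable coefficients, and it acts on a series of length $t$ through periodic extension.

\textit{Step 1: a periodic comparison series.} Regard frames as vectors in $\mathbb R^n$. Let $B(\theta)=\sum_mB_me^{-im\theta}$ be the positive square root of the spectral density in these coordinates. The matrices $B_m$ are real. Since $B$ is $C^2$, we have $\sum_m|m|\|B_m\|<\infty$. The autocovariances $C_m$ satisfy the same bound. We may write $\X_s=\sum_mB_m\epsilon_{s-m}$ with independent standard Gaussian vectors $\epsilon_s$, $s\in\Z$.

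Define $\X^\circ$ by the same formula from the periodic extension $\epsilon^\circ$ of $\epsilon_1,\dots,\epsilon_t$. Its Fourier vectors $B(\theta_j)\hat\epsilon^\circ_j$, $0\le j\le t/2$, are independent. They are circularly symmetric unless $j=-j$ in $\Z_t$, and the vector at $-j$ is the conjugate of the vector at $j$. Let $\zeta_j^\nu$ be Fourier coefficient $j$ of mode $\nu$ of $\X^\circ$, divided by $\sqrt{f_\nu(\theta_j)}$.

Label the $t$ frames by $-t/2<s\le t/2$. The two series differ only through innovations outside the record, so
\begin{equation}\label{couple}
\E\|\X_s-\X^\circ_s\|\le C\sum_{|m|\ge|s|}\|B_m\| .
\end{equation}
The right side is summable in $s$ and independent of $t$.

The covariance matrices $\Sigma,\Sigma^\circ$ of the two records have spectra in a fixed compact subset of $(0,\infty)$. Their blocks are $C_{s-s'}$ and $\sum_lC_{s-s'+lt}$, for $1\le s,s'\le t$. Hence $\|\Sigma-\Sigma^\circ\|_F\le\sum_m|m|\|C_m\|_F$. By the formula for Gaussian relative entropy, the divergence of the law of $\X+z$ from that of $\X^\circ$ is at most $C(\|\Sigma-\Sigma^\circ\|_F^2+\|z\|^2)$. This is bounded in $t$. The data processing inequality therefore gives, for every Borel set $E$,
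\begin{equation}\label{contig}
\mathbb P(\X+z\in E)\le\frac{C_z}{\log(1/\mathbb P(\X^\circ\in E))}.
\end{equation}

\textit{Step 2: a local surrogate for the gradient.} Fix $\varepsilon>0$. Choose $m_0$ and $y\in C_c^\infty((0,\infty)^{2m_0+1})$, a function of the coordinates $|l|\le m_0$, with $\|y-Y_\kappa\|_{L^2}\le\varepsilon$. The reflection $l\mapsto-l$ conjugates $P$ and so preserves $Y_\kappa$. We may therefore take $y$ to be reflection invariant. Put
\[
\Psi(\zeta)=y(|\zeta|)\sgn\zeta_0,\qquad a_y=\E\,y(|\zeta|)|\zeta_0| .
\]
The function $\Psi$ is smooth with compact support. For a real series $\W$ with modes $x^\nu$, let $g^y(\W)$ be the real series with Fourier coefficients
\[
\alpha_\nu(\theta_j)\,\Psi\Big(\big(\hat x^\nu_{j+l}/\sqrt{f_\nu(\theta_{j+l})}\big)_{|l|\le m_0}\Big).
\]
We claim that, with $C$ independent of $y$,
\begin{equation}\label{approx}
\limsup_t\E\|\Pi(\nabla\Phi(\Lo+\X^\circ)-g^y(\X^\circ))\|^2\le C\varepsilon^2 .
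\end{equation}
The gradient exists almost surely, both here and at $\Lo+\X+z$, because the records have densities.

Any $k$ rows of $V$ are linearly independent. So $\operatorname{rank}T_k(x)$ is the smaller of $k$ and the number of nonzero $\hat x_j$. Let $J$ consist of the frequencies present in some mode of $\Lo$, together with those satisfying $j=-j$. Then $J=-J$, and $|J|=o(\sqrt k)$ by (A2).

Fix a mode and a time $s$, and expand the difference in \eqref{approx} in frequencies. By Lemma~\ref{det}(a), the frequencies in $J$ contribute at most
\[
C|J|\,t^{-1/2}\big(\sqrt{t/k}+\|y\|_\infty\big)\to0 .
\]
By \eqref{grad}, with $\rho_j=|\zeta_j^\nu|$, the others contribute
\[
t^{-1/2}\sum_{j\notin J}\big(\alpha_\nu^{(t)}(\theta_j)q_j(d^\nu)-\alpha_\nu(\theta_j)y_j\big)\sgn(\zeta^\nu_j)\,e^{is\theta_j}.
\]
For $j\notin J$, multiply the Fourier vectors of $\X^\circ$ at $\pm j$ by $e^{\pm i\phi}$. This preserves the law and leaves $d^\nu$ and $\rho$ unchanged. Hence the terms of the sum are orthogonal in $L^2$.

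Now \eqref{approx} follows from Lemma~\ref{local} with $\sigma=\alpha_\nu\sqrt{f_\nu}$. To make $\rho$ admissible, replace its at most two entries with $j=-j$ by independent copies of $|\zeta_0|$. These indices lie in $J$, and only $O(1)$ of the bounded terms $y_j$ change.

Markov's inequality and \eqref{contig} give, for small $\varepsilon$,
\begin{equation}\label{transfer}
\limsup_t\mathbb P\big(\|\Pi(\nabla\Phi(\M+z)-g^y(\X+z))\|>\sqrt\varepsilon\big)\le\frac{C_z}{\log(1/(C\varepsilon))}.
\end{equation}

\textit{Step 3: linearization.} Let $\Delta$ be a real series and $\|\Delta\|_1=\sum_s\|\Delta_s\|$. Its Fourier coefficients are at most $t^{-1/2}\|\Delta\|_1$. Taylor's formula for $\Psi$ gives
\[
g^y(\X^\circ+\Delta)_s=g^y(\X^\circ)_s+\sum_{s'}H_t(s,s')\Delta_{s'}+O_y(t^{-1/2}\|\Delta\|_1^2).
\]
Here $H_t(s,s')$ acts on the value $\xi$ of mode $\nu$ by
\[
\xi\mapsto\frac1t\sum_j\sum_{|l|\le m_0}\frac{\alpha_\nu(\theta_j)e^{is\theta_j}}{\sqrt{f_\nu(\theta_{j+l})}}
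\Big(\partial_l\Psi\cdot e^{-is'\theta_{j+l}}\xi+\bar\partial_l\Psi\cdot e^{is'\theta_{j+l}}\bar\xi\Big),
\]
with the Wirtinger derivatives evaluated at the window of $\zeta^\nu$ about $j$. These operators are uniformly bounded. Each summand is independent of all but $O(m_0)$ others, so the variance of the average is $O_y(1/t)$.

For a window of independent standard entries, Gaussian integration by parts and phase invariance give
\begin{equation}\label{stein}
\E\partial_l\Psi=\E\Psi\bar\zeta_l=a_y\mathbf 1_{l=0},\qquad\E\bar\partial_l\Psi=\E\Psi\zeta_l=0 .
\end{equation}
Hence, for fixed $s,s'$, the operator $H_t(s,s')$ converges in probability to multiplication by $a_y\int w_\nu e^{i(s-s')\theta}$ in mode $\nu$. This is the $(s,s')$ coefficient of $a_yQ$.

Take $\Delta=\X-\X^\circ+z$. By \eqref{couple}, $\|\Delta\|_1$ is tight, and the sum over large $|s'|$ is small in probability uniformly in $t$. Therefore
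\begin{equation}\label{lin}
\Pi g^y(\X+z)=a_y\Pi Q(\X+z)+\Pi\eta+o_P(1),\qquad\eta:=g^y(\X^\circ)-a_yQ\X^\circ .
\end{equation}

\textit{Step 4: the limit of $\eta$.} The Fourier coefficients of $\eta$ are $\alpha_\nu(\theta_j)\psi^\nu_j$, where $\psi^\nu_j$ is the function $\Psi(\zeta)-a_y\zeta_0$ evaluated at the window of $\zeta^\nu$ about $j$. Discard the frequencies within $m_0$ of $0$ or $t/2$, which contribute $o_P(1)$, and pair $j$ with $-j$.

A fixed linear combination of entries of $\eta$ and $\epsilon^\circ$ is then $t^{-1/2}$ times a sum of centered, $2m_0$-dependent variables with bounded fourth moments. Such a sum is asymptotically normal whenever its variance converges \cite{Berk}. We compute the covariances.

By \eqref{stein}, $\psi^\nu_j$ is orthogonal to all real-linear functions of its window. The conditional expectation of $\epsilon_s^\circ$ given that window is such a function. So $\psi_j^\nu$ is uncorrelated with every $\epsilon^\circ_s$.

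Phase invariance gives $\E\psi_j^\nu\overline{\psi_{j'}^{\nu'}}=0$ for $j\ne j'$. By uniform continuity of $F$, we have $\E\psi_j^\nu\overline{\psi_j^{\nu'}}=K^y_{\nu\nu'}(\theta_j)+o(1)$ uniformly in the remaining $j$. Here $K^y(\theta)$ is the same expectation computed for the Gaussian vectors of Definition~\ref{noise}, and it is continuous in $\theta$. The covariances of $\eta$ are thus Riemann sums. They converge to those of a real stationary Gaussian series $\N^y$ with cross-spectral densities $\alpha_\nu\alpha_{\nu'}K^y_{\nu\nu'}$.

It follows that $\eta$ converges to $\N^y$ in finite-dimensional law. It is asymptotically independent of the innovations within a fixed distance of either end of the record. (Those outside the record are exactly independent of $\eta$.) Truncating the summable filters $B$ and $Q$, we obtain
\[
(\Pi Q\X,\ \Pi\eta)\Longrightarrow(\Pi Q\X^\sharp,\ \Pi\N^y)
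\]
with independent components.

\textit{Step 5: conclusion.} Let $\varepsilon\to0$. Then $a_y\to a$, and by Cauchy--Schwarz $K^y_{\nu\nu'}\to a^2\E\chi^\nu\overline{\chi^{\nu'}}$ uniformly in $\theta$. So the real series $\N$ exists and $\N^y\Rightarrow a\N$. Combine this with \eqref{transfer} and \eqref{lin}, used at both $0$ and $z$. We get
\[
\Pi\nabla\Phi(\M)\Longrightarrow a\,\Pi(Q\X^\sharp+\N),\qquad
\Pi\nabla\Phi(\M+z)=\Pi\nabla\Phi(\M)+a\,\Pi Qz+o_P(1).
\]
The operator $\Pi Q\Pi$ is positive definite on the range of $\Pi$, since every $w_\nu>0$. Lemma~\ref{convex}, applied to $z\mapsto\Phi(\M+z)$, proves \eqref{law}. \hfill$\square$

\medskip
\textit{Sharpness of the rank condition.} Take $n=h=1$, $k=t$ and $\alpha^{(t)}=f=1$, so that $q_j\equiv1$ and $Q=I$. Let $\Lo$ have Fourier coefficient $t$ on a symmetric set of $(c+o(1))\sqrt t$ frequencies, and $0$ elsewhere. In Step 2 these frequencies add $c+o_P(1)$ to the gradient at time $0$. Their contribution to $g^y$ vanishes by orthogonality. The rest of the proof needs only $|J|=o(k)$. Hence the limit law is shifted by $-c/a_1=-2c/\sqrt\pi$.

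\subsection*{D. Proofs of Theorem \ref{risk} and Corollary \ref{cor}}
From here on, shift time so that the missing frames are $1,\dots,h$. The next lemma is the classical Wiener--Hopf computation.

\begin{lemma}\label{wh}
Let $Q$ be convolution on $\ell_2(\Z)$ with a positive continuous symbol $w$. Let $v_h$ be supported on $[1,h]$ and satisfy $Qv_h=e_\tau$ there. Then $v_h$ converges in $\ell_2$ to a sequence $v$ supported on $[1,\infty)$, with $Qv=e_\tau$ on $[1,\infty)$. The Fourier transforms of $v$ and $Qv$ have squared moduli $S_\tau[1/w]/w$ and $S_\tau[1/w]\,w$.
\end{lemma}
\begin{proof}
Let $\beta$ be convolution with the outer function $b$ of $1/w$. Both $\beta$ and $\beta^{-1}$ are bounded and causal, and $Q=(\beta^*)^{-1}\beta^{-1}$. Let $P_+$ be restriction to $[1,\infty)$, and put $v=\beta P_+\beta^*e_\tau$. Then $v$ is supported on $[1,\infty)$, and
\[
Qv=e_\tau-(\beta^*)^{-1}(I-P_+)\beta^*e_\tau .
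\]
The last term is supported on $(-\infty,0]$. The transform of $P_+\beta^*e_\tau=\sum_{m<\tau}\bar b_me_{\tau-m}$ has squared modulus $S_\tau[1/w]$, which gives both formulas. Finally, $v_h$ is the projection of $v$ onto $\ell_2([1,h])$ in the equivalent inner product $\langle Q\cdot,\cdot\rangle$. Hence $v_h\to v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{risk}]
Since whole frames are missing, $\Pi Q\Pi$ acts on each mode separately. By \eqref{law}, the limiting error of one mode at lead $\tau$ is $-\langle x^\sharp,Qv_h\rangle-\langle N,v_h\rangle$. Here $x^\sharp$ and $N$ are the corresponding modes of $\X^\sharp$ and $\N$.

Their covariance operators are bounded on $\ell_2$, uniformly in $h$. So we may replace $v_h$ by $v$ as $h\to\infty$. The sequence $Qv$ is supported on $(-\infty,\tau]$, where $x^\sharp$ is stationary with density $f$. By independence and Lemma~\ref{wh}, the second moment tends to
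\[
\int S_\tau[1/w]\,\big(wf+(\Gamma(\kappa)-1)\alpha^2/w\big).
\]
Both $wf$ and $\alpha^2/w$ equal $\alpha\sqrt f$. Summing over the modes by Parseval's identity gives \eqref{riskformula}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
1) The integral $\int S_\tau[1/w]wf=\E|\langle x,Qv\rangle|^2$ is the error of a linear predictor of $x_\tau$ from $(x_s)_{s\le0}$. It is therefore at least $\int S_\tau[f]$. Substituting $\alpha=f^{-1/2}$ gives equality. For $\tau=1$ the integral equals
\[
\exp\Big(\int\log f\Big)\cdot\frac{\int\alpha\sqrt f}{\exp\int\log(\alpha\sqrt f)} .
\]
By Jensen's inequality the ratio is $1$ exactly when $\alpha\sqrt f$ is constant.

2) Use $\int\sqrt{f_\nu}\le(\int f_\nu)^{1/2}$ and then Cauchy--Schwarz over $\nu$. The equality statement follows from the last display and Proposition~\ref{gamma}. For $n=1$ and $f=e^{2\lambda\cos\theta}$, we have $R_1^*=1$ and $R_1\ge\int e^{\lambda\cos\theta}\to\infty$ as $\lambda\to\infty$.

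3) We have $S_\tau[1/w]\to1/w$ in $L^1$, and $wf$ is bounded.
\end{proof}

\subsection*{E. Proof of Theorem \ref{exact}}
Let $x$ be a mode, with spectral measure $\mu$ and density $f$. Put
\[
\Lambda=k\int uu^*\,d\mu,\qquad w_k=u^*\Lambda^{-1/2}u .
\]
The Toeplitz matrix $\Lambda$ is positive definite because $\mu$ has infinite support. Thus $w_k$ is a positive trigonometric polynomial of degree less than $k$. Let $Q_k$ be convolution with symbol $w_k$.

\textit{Step 1: $t\to\infty$.} Fix $k$, $h$ and a perturbation $z$ of the missing entries. By the ergodic theorem,
\[
A=t^{-1}T_k(x+z)^*T_k(x+z)\to\Lambda\quad\text{in probability},
\]
since $z$ and the circular boundary affect only boundedly many rows. Whenever $A$ is invertible, the gradient of $\frac tk\tr A^{1/2}$ is the circular convolution of $x+z$ with the symbol $u^*A^{-1/2}u$, as in \eqref{q}--\eqref{grad}. On the missing entries it therefore equals $Q_k(x+z)+o_P(1)$.

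Apply Lemma~\ref{convex} to all modes together. The error of this mode at lead $\tau$ is $-\langle x,Q_kv_h\rangle+o_P(1)$, where $x$ is extended periodically and $v_h$ is as in Lemma~\ref{wh} for $w_k$.

\textit{Step 2: $h\to\infty$.} The sequence $Q_kv_h-Q_kv$ is supported on $[2-k,0]\cup[h+1,h+k-1]$ and tends to zero in $\ell_2$. Hence it tends to zero in $\ell_1$. Replacing $v_h$ by $v$ thus changes the error by a term that vanishes in $L^2$, uniformly in $t$.

The variable $\langle x,Q_kv\rangle$ involves only the consecutive times $2-k,\dots,\tau$, so its law does not depend on $t$ for large $t$. The same holds jointly over the modes. By Lemma~\ref{wh},
\begin{equation}\label{fixedk}
R_\tau^{(k)}=\sum_\nu\int S_\tau[1/w_{k,\nu}]\,w_{k,\nu}\,d\mu_\nu .
\end{equation}

\textit{Step 3: convergence of $w_k\,d\mu$.} The function $f_k=u^*\Lambda u$ is the Fej\'er mean of $\mu$, so $f_k\to f$ almost everywhere. Since $\sqrt{f_k}$ is bounded in $L^2$, it converges to $\sqrt f$ in $L^1$. Jensen's inequality in the eigenbasis of $\Lambda$ gives
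\[
w_k\ge f_k^{-1/2},\qquad
\int w_k\,d\mu=\frac1k\tr\Lambda^{1/2}=\int u^*\Lambda^{1/2}u\le\int\sqrt{f_k}.
\]
The first inequality and dominated convergence imply $\int(\sqrt f-w_kf)_+\to0$. Let $\mu_{\rm s}$ be the singular part of $\mu$. Then
\[
\int|w_kf-\sqrt f|+\int w_k\,d\mu_{\rm s}
=\int w_k\,d\mu-\int\sqrt f+2\int(\sqrt f-w_kf)_+ .
\]
The right side has upper limit at most zero. Thus $w_k\,d\mu\to\sqrt f\,d\theta/2\pi$ in total variation.

Together with $1/w_k\le\sqrt{f_k}$, which handles the set $\{f=0\}$, this gives $1/w_k\to\sqrt f$ in measure. The same domination upgrades the convergence to $L^1$. Hence $\log^+(1/w_k)\to\log^+\sqrt f$ in $L^1$.

\textit{Step 4: convergence of the outer functions.} The outer function of $1/w_k$ extends to the unit disc as
\[
b^{(k)}(\xi)=\exp\Big(\frac12\int\frac{e^{-i\theta}+\xi}{e^{-i\theta}-\xi}\log\frac1{w_k}\Big).
\]
Suppose first that $\int\log f=-\infty$. Fatou's lemma gives $\int\log^-(1/w_k)\to\infty$, while $\int\log^+(1/w_k)$ stays bounded. The Poisson kernel is bounded above and away from zero for $|\xi|\le1/2$, so $b^{(k)}\to0$ uniformly there.

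Suppose next that $\log f\in L^1$. The matrix $T=k\int uu^*\sqrt f$ is a compression of multiplication by $\sqrt f$, so $T^2\preceq k\int uu^*f\preceq\Lambda$. The square root is operator monotone, so $T\preceq\Lambda^{1/2}$. Therefore
\[
\int w_k\sqrt f=\frac1k\tr(\Lambda^{-1/2}T)\le1 .
\]
Jensen's inequality now gives $\int\log(1/w_k)\ge\int\log\sqrt f$. By Step 3, $\limsup_k\int\log^-(1/w_k)\le\int\log^-\sqrt f$. Convergence in measure and Scheff\'e's lemma yield $\log(1/w_k)\to\log\sqrt f$ in $L^1$. So $b^{(k)}$ converges locally uniformly to the outer function of $\sqrt f$.

In both cases the Taylor coefficients converge, and $S_\tau[1/w_k]\to S_\tau[\sqrt f]$ uniformly. With Step 3, this lets us pass to the limit in \eqref{fixedk} and proves the formula.

For $\tau=1$, mode $\nu$ contributes $(\int\sqrt{f_\nu})\exp\int\log\sqrt{f_\nu}$. This vanishes exactly when $\int\log f_\nu=-\infty$. In that case $S_\tau[\sqrt{f_\nu}]=0$ for every $\tau$, which proves the equivalence. \hfill$\square$

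\end{document}
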